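# Failing to signal: sharp asymptotics for an urn model of communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argiento, Pemantle, Skyrms and Volkov showed that urn reinforcement almost surely produces perfect communication in the two-state, two-signal game with equally likely states. We ask how reliable this learning is. With one ball of each color in each urn at the start, the $t$th play is lost with probability $\exp(-(\pi+o(1))\sqrt{2\log t})$, which decays more slowly than any power of $t$. If the states have probabilities $\frac12\pm\epsilon$, the players fail forever with probability $\exp(-(\kappa+o(1))/\sqrt\epsilon)$, where $\kappa\approx3.345$ is explicit. Both answers come from one large deviation rate, which we compute in closed form.

*MSC:* 60J20; 60F10

*Keywords:* Urn model; Signaling game; Stochastic approximation; Large deviations; Pooling

## 1. Introduction

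### 1.1. Motivation for the question

Two players who merely reinforce their successful actions can arrive at a common language. For two equally likely states and two signals, Argiento, Pemantle, Skyrms and Volkov [1] proved that they do so with probability one. We consider two measures of the reliability of this mechanism. How likely is it that the players misunderstand each other on the $t$th play? And if the states are only nearly equally likely, how likely is it that they never learn?

Power laws are the natural guess. Near a language, the chance of a loss is of the order of the number of wrong balls divided by $t$, and the uninformative equilibria in the interior are linearly unstable. We show that the first probability is larger than every negative power of $t$, while the second is positive but smaller than every power of the bias.

The earlier theory is qualitative. Hu, Skyrms and Tarrès [5] treat any number of equally likely states and any number of signals. They show that the conditional probability of a win is a submartingale, and they identify limits that occur with positive probability. Kious and Tarrès [8] extend this analysis to networks and unequal probabilities. They single out the boundary, where a state or a signal falls out of use, as the obstacle to a complete description. Both of our questions are decided near that boundary.

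For unequal probabilities, simulations reported in [1, Section 4] suggest that the Receiver may come to ignore the signal, an outcome called *pooling*; see also [10]. The analogous phenomenon for the deterministic replicator dynamics is studied in [4,6]. We know of no previous asymptotic estimate for either probability considered here.

### 1.2. The game and its urns

At each play, Nature independently chooses state 1 with probability $p_1=p\ge\frac12$ and state 2 with probability $p_2=q=1-p$. The Sender has an urn for each state, containing balls marked $A$ and $B$, and draws a signal from the urn of the current state. The Receiver has an urn for each signal, containing balls marked 1 and 2, and draws a guess from the urn of the signal received. Balls are returned after drawing. If the guess is correct, the play is won and each of the two drawn balls is duplicated.

Initially the Sender's urn $i$ holds $w_{ij}$ balls marked $j$, and the Receiver's urn $j$ holds $w_{ij}$ balls marked $i$. The $w_{ij}$ are fixed positive integers. The model of [1] has $p=\frac12$ and all $w_{ij}=1$. We write $\mathrm{win}_t$ for the number of wins in the first $t$ plays.

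### 1.3. Statement of results

**Theorem 1.1.** *Let $p=\frac12$ and $w=\min_{i,j}w_{ij}$. As $t\to\infty$,*
$$\mathbb P(\text{play }t\text{ is lost})=\exp\left(-(\pi w+o(1))\sqrt{2\log t}\right).$$

In particular, the expected number of losses in $t$ plays is $t^{1-o(1)}$.

Put $\psi(x)=x-1-\log x$ for $0<x\le1$ and $\psi(x)=0$ for $x\ge1$. Define
$$S(x,y)=2\sqrt{\frac{\pi^2+\log^2(x/y)}{x+y}},\qquad \kappa=\frac12\min_{0<x<1}S(x,\psi(x)).\tag{1.1}$$
Numerically, $\kappa\approx3.345$, with the minimum near $x=0.082$.

**Theorem 1.2.** *Let $p=\frac12+\epsilon$ and $w=\min(w_{2A},w_{2B})$. As $\epsilon\downarrow0$, each of the probabilities $\mathbb P(\mathrm{win}_t/t\not\to1)$ and $\mathbb P(\mathrm{win}_t/t\to p)$ equals*
$$\exp\left(-\frac{\kappa w+o(1)}{\sqrt\epsilon}\right).$$

Here is the mechanism. Let $a,b,c,d$ count the Sender's balls of types $1A,1B,2A,2B$, and suppose that nearly all of the $n$ balls have type $1B$. Then $a$ and $d$ behave like rare colors in a Pólya urn, while $c$ increases with probability about $c^2/(ad)$ per step. The players stay stuck if $c$ never increases. Holding $a$ and $d$ to order $m$ costs a factor $e^{-O(m)}$ in probability, and holding $c$ fixed costs $e^{-O(n/m^2)}$. These costs balance when $n$ is of order $m^3$, which leaves proportions of order $m^{-2}$. Such proportions take time $e^{\Theta(m^2)}$ to recover, and a bias of order $m^{-2}$ can prevent recovery altogether.

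## 2. The mean vector field and an ODE in a corner

The Sender's four counts always equal the Receiver's. We observe them only when they change, and let $\mathbf V_n=(a_n,b_n,c_n,d_n)$ be their values when their sum is $n$. This Markov chain starts at $n_*=\sum w_{ij}$. Put $\mathbf X_n=\mathbf V_n/n$.

A point $\mathbf z=(z_{ij})$ of the simplex has four *marginals*: the row sums $r_1,r_2$ and the column sums $r_A,r_B$. At $\mathbf z$, the probability of a win and the probability that the next new ball has type $ij$ are, respectively,
$$H=\sum_{i,j}\frac{p_iz_{ij}^2}{r_ir_j},\qquad P_{ij}=\frac{p_iz_{ij}^2}{r_ir_jH}.$$
The conditional mean of $\mathbf X_{n+1}-\mathbf X_n$ is $F(\mathbf X_n)/(n+1)$, where $F_{ij}=P_{ij}-z_{ij}$. We write $F\Psi$ for $\nabla\Psi\cdot F$.

Set
$$\delta=\frac{p-q}{q},\quad \lambda=\frac1{1+\delta},\quad \alpha=r_2,\quad\beta=r_A,\quad\bar\alpha=\alpha(1-\alpha),\quad\bar\beta=\beta(1-\beta).$$
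Following [1], let $Q=z_{1A}z_{2B}-z_{1B}z_{2A}$ and $D=\bar\alpha\bar\beta$. We also use
$$\theta=|Q|/D,\qquad\Phi=Q^2/D=\theta^2D.$$
We have $z_{ij}=r_ir_j\pm Q$, with the plus sign for $1A$ and $2B$. Hence, along a row or column with marginal $\gamma$,
$$\sum\frac{z_{ij}^2}{r_ir_j}=\gamma+\Phi(1-\gamma).\tag{2.1}$$
It follows that
$$h:=H/q=1+\delta(1-\alpha)+\Phi(1+\delta\alpha),\qquad 1-H=(1-\Phi)(p\alpha+q(1-\alpha)).\tag{2.2}$$
In particular $h\ge1$, $\Phi\le1$, and $H-p=q(\Phi(1+\delta\alpha)-\delta\alpha)$.

The next proposition quantifies the instability of $\{Q=0\}$ found in [1] and the Lyapunov property of $H$ found in [5,8].

**Proposition 2.1** (*Drifts*). *Where $D>0$,*
$$hF\alpha=\Phi(1-2\alpha-\delta\alpha^2)-\delta\bar\alpha,\qquad hF\beta=\Phi(1-2\beta)(1+\delta\alpha)+2\delta Q,\tag{2.3}$$
$$hFQ=GQ\quad\text{with}\quad G\ge1-\Phi-\theta-\delta,\tag{2.4}$$
$$hF\theta\ge\theta\left(1-\theta-\theta^2(\bar\alpha+\bar\beta+D)-3\delta\right)\quad\text{if }0<\theta\le1,\tag{2.5}$$
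$$FH\ge q^2\theta^2D^3(1-H).\tag{2.6}$$

**Proof.** The identities (2.3) follow from (2.1), (2.2) and
$$\frac{z_{1A}^2}{r_1r_A}=(1-\alpha)\beta+2Q+\Phi\alpha(1-\beta).$$
Differentiating $Q$ and using $z_{ij}/(r_ir_j)=1\pm Q/(r_ir_j)$ gives $hFQ=GQ$, where
$$G=2+\delta-2h+z_{1A}z_{2B}\left(\frac{1+\delta}{r_1r_A}+\frac1{r_2r_B}\right)+z_{1B}z_{2A}\left(\frac{1+\delta}{r_1r_B}+\frac1{r_2r_A}\right).$$
The sum of the last two terms is at least its value at $\delta=0$, which is
$$1+\Phi+Q(r_1-r_2)(r_A-r_B)/D\ge1+\Phi-\theta.$$
Since $h\le1+\Phi+\delta$, we obtain (2.4). From (2.3),
$$\begin{aligned}hF\log\bar\alpha&=(1-2\alpha)\left[\theta^2\bar\beta(1-2\alpha-\delta\alpha^2)-\delta\right],\\ hF\log\bar\beta&=\theta^2\bar\alpha(1-4\bar\beta)(1+\delta\alpha)\pm2\delta(1-2\beta)\theta\bar\alpha,\end{aligned}\tag{2.7}$$
where the sign is that of $Q$. Subtracting these from $hF\log|Q|=G$ gives (2.5).

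For (2.6), put $g_{ij}=p_iz_{ij}/(r_ir_j)$, and let $g_i,g_j$ be its $\mathbf z$-weighted averages over row $i$ and column $j$. The function $H$ is homogeneous of degree zero, and $\partial_{ij}H=2g_{ij}-g_i-g_j$. Therefore
$$H\cdot FH=\sum_{i,j}z_{ij}\left[(g_{ij}-g_i)^2+(g_{ij}-g_j)^2\right]\ge\sum_i\frac{z_{iA}z_{iB}}{r_i}(g_{iA}-g_{iB})^2.$$
Here $|g_{iA}-g_{iB}|=p_i|Q|/(r_i\bar\beta)\ge q|Q|$. Also
$$\sum_iz_{iA}z_{iB}\ge z_{1A}z_{1B}r_2+z_{2A}z_{2B}r_1=D-Q^2\ge D(1-H).$$
Since $H\le1$, (2.6) follows. □

To see where the constants come from, restrict to the face $z_{2A}=0$. Write $(\beta,\alpha)=(x,y)/m^2$ and measure time by $m^{-2}\log n$. For large $m$, (2.3) becomes
$$x'=xy,\qquad y'=y(x-\delta m^2).\tag{2.8}$$
When $\delta=0$, the solution from $(x,y)$ blows up at time
$$T(x,y)=\int_0^\infty\frac{ds}{(x+s)(y+s)}=\frac{\log(x/y)}{x-y}.$$
The function $T$ decreases in each variable and satisfies $(\partial_x+\partial_y)T=-1/(xy)$. When $\delta=m^{-2}$, the region $y<\psi(x)$ is attracted to the axis $y=0$, which represents pooling. We will show that reaching $(x,y)$ costs about $\exp(-w_{2A}S(x,y)m)$ in probability. Each theorem thus reduces to minimizing $S$ over a region.

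Call a nonempty subset of $(0,\infty)^2$ **narrow** if $x+y\le C(1+|\log(x/y)|)$ on it for some constant $C$. For $0<\eta<1/100$, let
$$\mathcal R^0_\eta=\{T\ge1-30\eta\},\qquad \mathcal R^1_\eta=\{x\le26,\ (1-17\eta)y\le\psi((1-16\eta)x)+2\eta\}.$$

**Proposition 2.2** (*The two minimizations*). *The function $S$ decreases in each variable and extends continuously to the closed quadrant, with value $\infty$ on the axes. The regions $\mathcal R^0_\eta$ and $\mathcal R^1_\eta$ are narrow, and*
$$\liminf_{\eta\downarrow0}\inf_{\mathcal R^0_\eta}S\ge\pi\sqrt2=S(1,1),\qquad\liminf_{\eta\downarrow0}\inf_{\mathcal R^1_\eta}S\ge2\kappa.$$

**Proof.** Let $L=\log(x/y)$. Then
$$x\,\partial_x\log S^2=\frac{2L}{\pi^2+L^2}-\frac x{x+y}.$$
This is negative for $L\le0$, and at most $1/\pi-1/2$ for $L>0$. Symmetry gives monotonicity in $y$, and the behavior at the axes is clear.

Next, $(x+y)T=L\coth(L/2)$. This is at most $2+|L|$, so $\mathcal R^0_\eta$ is narrow. It is also at most $2+L^2/6\le2(1+L^2/\pi^2)$, so $S^2\ge2\pi^2T$.

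On $\mathcal R^1_\eta$ we have $x\le26$ and $y\le C(1+\log_+(1/x))$. Considering $y\le1$ and $y>1$ separately shows that this region is narrow, uniformly in $\eta$. The sets $\mathcal R^1_\eta\cap\{S\le2\kappa\}$ therefore lie in one compact subset of $(0,\infty)^2$. Any limit point as $\eta\downarrow0$ satisfies $0<y\le\psi(x)$, and there $S\ge2\kappa$. □

## 3. Probabilistic analysis

Throughout this section $m$ is a large parameter, $0\le\delta\le m^{-2}$, and $w=w_{2A}$. An event is **negligible** if, for every fixed $M$, its probability is at most $e^{-Mm}$ for all large $m$. We use the times
$$n_K=\lceil Km^3\rceil,\qquad N_1=\lceil\exp(m^{3/2})\rceil,\qquad N=N_1^{14}.$$
Note that $N^\delta\to1$. We write $\mathbb E_n$ for conditional expectation given the past at time $n$, and $\Delta Z_n=Z_{n+1}-Z_n$.

We need two standard bounds. Freedman's inequality [3] says that a martingale started at 0, with increments bounded by 1 and total conditional variance at most $v$, reaches $s>0$ with probability at most $\exp(-s^2/(2s+2v))$. Also, if $\xi_k\in\{0,1\}$ have conditional means $\mu_k$, then $\exp\sum(\mu_k/2-\xi_k)$ is a supermartingale. Hence
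$$\mathbb P\left(\sum\mu_k\ge\Lambda,\ \sum\xi_k\le\Lambda/4\right)\le e^{-\Lambda/4}.\tag{3.1}$$

Our first lemma is a quantitative form of the Pólya urn comparison in [1, Lemma 3.9].

**Lemma 3.1.** *Let $(Z_n)_{n\ge n_0}$ be adapted, with increments in $\{0,1\}$, and suppose that $\mathbb E_n\Delta Z_n\ge\mu\min(Z_n/n,\frac12)$ for some $\mu\in(0,1]$. Let $0<\ell\le\min(Z_{n_0},n_0/2)$ and $0<\eta<1$. With conditional probability at least $1-2e^{-\eta^2\ell/12}$,*
$$Z_n\ge(1-\eta)\ell\,(n/n_0)^\mu\quad\text{for all }n\ge n_0.$$

**Proof.** Put $\Pi_n=\prod_{k=n_0}^{n-1}(1+\mu/k)$, so that $(n/n_0)^\mu\le\Pi_n\le n/n_0$. By random thinning, choose Bernoulli variables $\xi_k\le\Delta Z_k$ with conditional means $\mu\min(Z_k,\ell\Pi_k)/k$. Let $M$ start at 0 and have increments $(\xi_k-\mathbb E_k\xi_k)/\Pi_{k+1}$. These are bounded by 1, and their total conditional variance is at most
$$\ell\sum_k(\Pi_{k+1}-\Pi_k)/\Pi_{k+1}^2\le\ell.$$
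By construction,
$$Z_{k+1}/\Pi_{k+1}\ge\min(Z_k/\Pi_k,\ell)+\Delta M_k.$$
Thus $Z_n/\Pi_n\ge\ell-2\sup|M|$, and Freedman's inequality completes the proof. □

By (2.1) and (2.2), a row or column with marginal $\gamma$ receives the next ball with probability at least
$$\lambda\,\frac{\gamma+\Phi(1-\gamma)}{1+\Phi}\ge\lambda\max\left(\min(\gamma,\tfrac12),\ \Phi/2\right).\tag{3.2}$$
So Lemma 3.1 applies to its count $Z_n$, with $\mu=\lambda$. For fixed $\eta\in(0,1]$, uniformly in $0<\gamma\le\frac14$ and $n_*\le n_0\le n\le N$, we obtain
$$\mathbb P\left(Z_n\le\gamma n,\ Z_k\ge(1+\eta)\gamma k\text{ for some }k\in[n_0,n]\right)\le2e^{-\eta^2\gamma n_0/200}.\tag{3.3}$$
Indeed, apply the lemma at the first such $k$, with $\eta/4$ in place of $\eta$, and use $N^\delta\to1$.

The proofs of the theorems have four parts. For $x,y>0$ and $0<\eta<\min(x,y)/2$, let
$$\mathcal A=\left\{c_n=w,\ \ |m^2a_n/n-x|\le\eta,\ \ |m^2d_n/n-y|\le\eta\ \text{ at }n=n_K\right\}.$$

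**Proposition 3.2** (*Reaching the corner: upper bound*). *If $\mathcal R$ is narrow, the probability that $\mathbf X_N$ satisfies $\alpha,\beta\le\frac12$ and $m^2(\bar\beta,\bar\alpha)\in\mathcal R$ is at most $\exp(-(w\inf_{\mathcal R}S-o(1))m)$.*

**Proposition 3.3** (*Reaching the corner: lower bound*). *Fix $x,y,\eta$. For each sufficiently large fixed $K$ and all large $m$,*
$$\mathbb P(\mathcal A)\ge\exp(-(wS(x,y)+\eta)m).$$

**Proposition 3.4** (*Staying in the corner*). *Suppose that either* (a) *$\delta=0$ and $x=y<1$, or* (b) *$\delta=m^{-2}$ and $y<\psi(x)$. Fix a sufficiently small $\eta$. There is a constant $C$ such that, for each fixed $K\ge1$ and all large $m$, the following has conditional probability at least $e^{-Cm/K}$ given $\mathcal A$:*

(a) *$H(\mathbf X_n)\le2/3$ for all $n_K\le n\le2e^{m^2}$;*

(b) *$H(\mathbf X_n)\to p$.*

**Proposition 3.5** (*No other obstruction*). *Fix a sufficiently small $\eta$. Outside a negligible event, the following hold.*

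(a) *If $\delta=0$, then either $m^2(\bar\beta,\bar\alpha)\in\mathcal R^0_\eta$ at time $N$, or $1-H(\mathbf X_n)\le\exp(-m^{5/4})$ for all $n\ge e^{m^2}/3$.*

(b) *If $\delta=m^{-2}$, then either $\alpha\le\frac12$ and $m^2(\bar\beta,\bar\alpha)\in\mathcal R^1_\eta$ at time $N$, or $H(\mathbf X_n)\to1$.*

**Proof of Theorem 1.1.** Take $m^2=\log t$, and relabel so that $w_{2A}$ is the smallest initial count. Let $n(t)$ be the number of Sender's balls just before play $t$. The probability to be estimated is $\mathbb E[1-H(\mathbf X_{n(t)})]$. Since $H\ge\frac12$, we have $t/3\le n(t)\le2t$ except with probability exponentially small in $t$.

For the lower bound, combine Propositions 3.3 and 3.4(a), and then let $K\to\infty$, $\eta\downarrow0$ and $x\uparrow1$. For the upper bound, combine Propositions 3.5(a), 3.2 and 2.2. Proposition 3.2 is used four times, once for each relabeling of states and signals. □

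**Proof of Theorem 1.2.** Take $m=\delta^{-1/2}\sim1/(2\sqrt\epsilon)$, and label the signals so that $w_{2A}\le w_{2B}$. By the strong law for bounded martingale differences, whenever $H(\mathbf X_n)$ converges, $\mathrm{win}_t/t$ almost surely has the same limit.

Propositions 3.3 and 3.4(b), with $(x,y)$ approaching a minimizing point in (1.1), give the lower bound on $\mathbb P(\mathrm{win}_t/t\to p)$. Propositions 3.5(b), 3.2 and 2.2 give the upper bound on the larger probability $\mathbb P(\mathrm{win}_t/t\not\to1)$. Here Proposition 3.2 is used for both labelings of the signals. □

We turn to the four propositions. The first two depend on an auxiliary chain whose path probabilities factor exactly.

Given $\zeta>0$ and $\omega\in(-\pi/2,\pi/2)$, define
$$\ell=w\sqrt{\lambda(1+\zeta)/\zeta},\qquad g_\omega(s)=1+\frac{2\sin\omega}s+\frac1{s^2},\qquad f_\omega(i)=\zeta\,i\,g_\omega(i/\ell).$$
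These quantities are positive, and
$$1+\frac{f_\omega(u)+f_{-\omega}(v)}{u+v}=(1+\zeta)\left(1+\frac{\lambda w^2}{uv}\right).\tag{3.4}$$
Under $\widetilde{\mathbb P}$, let $(u_k,v_k)_{k\ge n_*}$ start from $(w_{1A}+w,w_{2B}+w)$. At each step it holds, increases $u$ by one, or increases $v$ by one, with probabilities proportional to
$$1,\qquad\frac{f_\omega(u)}{u+v},\qquad\frac{f_{-\omega}(v)}{u+v}.$$

Two integrals will be needed. As $\sigma\to\infty$, locally uniformly in $\omega$,
$$\begin{aligned}I_\omega(\sigma)&:=\int_0^\sigma\log g_\omega(s)\,ds=2\sin\omega\,(1+\log\sigma)+(\pi-2\omega)\cos\omega+O(1/\sigma),\\ J_\omega(\sigma)&:=\int_0^\sigma\frac{ds}{s\,g_\omega(s)}=\log\sigma-(\pi/2-\omega)\tan\omega+O(1/\sigma).\end{aligned}\tag{3.5}$$
For the first, write $g_\omega(s)=|1+z/s|^2$ with $z=e^{i(\pi/2-\omega)}$, and use
$$\int_0^\sigma\log(1+z/s)\,ds=z\log\sigma+z-z\log z+O(1/\sigma).$$
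The second follows by completing the square. Setting $Y(u,v)=\ell I_\omega(u/\ell)+\ell I_{-\omega}(v/\ell)$, we have, for $u,v\ge\ell$,
$$Y(u,v)=2\ell\left(\sin\omega\,\log\frac uv+\pi\cos\omega+O\left(\frac\ell u+\frac\ell v\right)\right).\tag{3.6}$$

**Lemma 3.6.** *Fix $K$ and put $n=n_K$. Let $\zeta m^2$ and $\omega$ range over compact subsets of $(0,\infty)$ and $(-\pi/2,\pi/2)$. Consider a path of $\mathbf V$ up to time $n$ with $a_n,d_n=O(m)$ and $c_n=O(1)$. Let its image be the path $(u_k,v_k)=(a_k+w,d_k+w)$, ending at $(u,v)$. Then*
$$\mathbb P(\mathrm{path})\le m^{O(1)}\,\widetilde{\mathbb P}(\mathrm{image})\,\frac{\Gamma(u+v)e^{\zeta n}}{(\zeta n)^{u+v}}\,e^{-Y(u,v)}.\tag{3.7}$$
*If $c_n=w$, the reverse inequality holds with $m^{O(1)}$ replaced by*
$$m^{-O(1)}\exp\Big(-\sum_{k<n}\min\big(1,(u_k+v_k)/k\big)^2\Big).\tag{3.8}$$

**Proof.** Write $\approx$ for equality up to a factor $m^{\pm O(1)}$. The product of the terms $z_{ij}^2/(r_ir_j)$ along the path depends only on its endpoint $(a,b,c,d)$. It is a constant times
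$$\frac{\big(\Gamma(a)\Gamma(b)\Gamma(c)\Gamma(d)\big)^2}{\Gamma(a+b)\Gamma(c+d)\Gamma(a+c)\Gamma(b+d)}\approx\Gamma(u)\Gamma(v)\,n^{-u-v}.$$
The factors $p_i/p$ have product $\lambda^{O(m)}\to1$. By (2.2), $H/p=(1+\lambda\Phi)(1+O(\delta\alpha))$, and the sum of $\delta\alpha$ along the path is $O(m^{-1}\log m)$. Thus
$$\mathbb P(\mathrm{path})\approx\Gamma(u)\Gamma(v)\,n^{-u-v}\prod_{k<n}\big(1+\lambda\Phi(\mathbf X_k)\big)^{-1}.\tag{3.9}$$

At time $k$, write $U=a_k+c_k$ and $W=c_k+d_k$. Since $c_k\ge w$,
$$\Phi=\frac{(kc_k-UW)^2}{UW(k-U)(k-W)}\ge\frac{c_k^2}{UW}-\frac{2c_k}k\ge\frac{w^2}{u_kv_k}-\frac{2c_k}k.$$
If $c_k=w$, the inequality $(a_kd_k-b_kw)^2\le(a_kd_k)^2+(b_kw)^2$ gives
$$\Phi-\frac{w^2}{u_kv_k}\le\frac{a_kd_k}{(a_k+b_k)(b_k+d_k)}\le\min\left(1,\frac{u_k+v_k}k\right)^2.\tag{3.10}$$
So we may replace $\Phi$ in (3.9) by $w^2/(u_kv_k)$. This costs a factor $m^{O(1)}$ in the upper bound and the factor (3.8) in the lower bound.

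On the other hand, (3.4) and $\zeta^2n\to0$ give
$$\widetilde{\mathbb P}(\mathrm{image})\approx\frac{\zeta^{u+v}\Gamma(u)\Gamma(v)}{\Gamma(u+v)\,e^{\zeta n}}\prod_{i<u}g_\omega(i/\ell)\prod_{j<v}g_{-\omega}(j/\ell)\prod_{k<n}\left(1+\frac{\lambda w^2}{u_kv_k}\right)^{-1}.$$
The functions $\log g_{\pm\omega}$ have variation $O(\log m)$ on $[1/\ell,\infty)$ and a logarithmic singularity at zero. The first two products therefore combine to $\exp(Y(u,v)+O(\log m))$. Comparison with (3.9) proves the lemma. □

A cruder estimate handles unbalanced proportions. Put $U_n=a_n+c_n$, $W_n=c_n+d_n$, and
$$\mathcal E_n(x,y)=\{U_n\le xn/m^2,\ W_n\le yn/m^2\}.$$

**Lemma 3.7.** *There is an absolute constant $C_0$ with the following property. Suppose that $M\ge1$, $0<x<y\le m^2/4$,*
$$\log(y/x)\ge1+C_0M\sqrt y\qquad\text{and}\qquad C_0Mm^3/x\le n\le N.$$
*Then $\mathcal E_n(x,y)$ and $\mathcal E_n(y,x)$ each have probability at most $5e^{-Mm}$.*

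**Proof.** Let $k_0=\lceil200Mm^3/y\rceil$ and $k_1=\lceil200Mm^3/x\rceil$. Apply (3.3) with $\eta=1$. Except with probability $4e^{-Mm}$, the event $\mathcal E_n(x,y)$ implies that $U_{k_1}\le401Mm$ and that $W_k\le2yk/m^2$ for $k_0\le k\le k_1$.

Put $\nu=m/\sqrt{2y}\ge1$. Under the bound on $W_k$, the probability that $U$ increases at time $k$ is at least
$$q\,\frac{a_k^2+\nu^2c_k^2}{kU_k}\ge\frac{q\nu}{2k}\ge\frac m{10k\sqrt y}.$$
The first inequality uses $a^2+\nu^2c^2/2\ge\nu a$ and $\nu^2c^2/2\ge\nu c/2$, both valid for $c\ge1$. Over $k_0\le k<k_1$ these probabilities sum to at least $C_0Mm/10$. Now apply (3.1) with $C_0=20000$. The argument for $\mathcal E_n(y,x)$ is the same, with $a,U$ exchanged for $d,W$. □

**Proof of Proposition 3.2.** We first show that, for fixed $x,y>0$,
$$\mathbb P(\mathcal E_N(x,y))\le\exp(-(wS(x,y)-o(1))m).\tag{3.11}$$
Fix $M>1+wS(x,y)$ and $\eta\in(0,1)$. Put $(x',y')=(1+\eta)(x,y)$ and $n=n_K$, where $K$ is a large constant. On $\mathcal E_N(x,y)$, three restrictions hold except with probability $O(e^{-Mm})$.

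First, $\mathcal E_k(x',y')$ holds for all $k\in[n,N]$, by (3.3). Second, by Lemma 3.7, $U_n,W_n\ge\rho n/m^2$ for some $\rho>0$ independent of $K$. Third, $c_n$ is at most a constant $c^*$, which may depend on $K$. To see this, choose a constant $L$ such that $\mathcal E_{2n}(x',y')$ implies $U_{2n},W_{2n}\le Lm$. On that event $c$ increases at most $Lm$ times during $[n,2n)$, while the conditional probabilities of an increase sum to at least $qc_n^2Km/L^2$. So (3.1) applies when $c_n>c^*$ and $c^*$ is large.

Consider an endpoint $(u,v)$ consistent with these restrictions. Then $(\tilde x,\tilde y)=m^2(u,v)/n$ lies in $[\rho/2,x']\times[\rho/2,y']$. In Lemma 3.6 choose
$$\zeta=\frac{u+v}n,\qquad\tan\omega=\frac{\log(u/v)}\pi.$$
The fraction in (3.7) is bounded, by Stirling's formula. By (3.6),
$$Y(u,v)=wm\big(S(\tilde x,\tilde y)+O(1/K)+o(1)\big),$$
with the implied constant independent of $K$. Moreover $S(\tilde x,\tilde y)\ge S(x',y')$.

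Each image comes from at most $(n+1)^{c^*}$ paths, since only the times at which $c$ increases remain to be chosen. For each endpoint, the $\widetilde{\mathbb P}$-probabilities of the images sum to at most one. There are $O(m^2)$ endpoints. Summing (3.7), and letting $m\to\infty$, then $K\to\infty$, then $\eta\downarrow0$, proves (3.11).

Next we show that, outside a negligible event,
$$\text{all marginals of }\mathbf X_n\text{ are at least }n^{-1/100}\text{ for all }n\ge N_1.\tag{3.12}$$
By (3.2), each row and column count increases at time $k$ with probability at least $1/(2k)$. By (3.1), outside a negligible event each count reaches $m^{5/4}$ by time $\lceil N_1^{1/400}\rceil$. Lemma 3.1, applied at that time with $\ell=m^{5/4}$ and $\eta=\frac12$, gives (3.12).

Now let $\mathcal R$ be narrow with constant $C$, and fix a large $M$. Suppose that $\alpha,\beta\le\frac12$ and $(x,y)=m^2(\bar\beta,\bar\alpha)\in\mathcal R$ at time $N$. If $j\le\log(y/x)<j+1$ for an integer $j\ge0$, then
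$$\mathcal E_N\big(2C(j+2)e^{-j},\ 2C(j+2)\big)$$
occurs. By (3.12), we need only consider $j\le\frac1{100}\log N=O(m^{3/2})$. Lemma 3.7 applies to all such $j$ exceeding a constant $j_0(M)$. The same holds with the coordinates exchanged. These cases have total probability $O(m^{3/2}e^{-Mm})$.

The rest of $\mathcal R$ is bounded, and there $\alpha\sim\bar\alpha$ and $\beta\sim\bar\beta$. For any $\rho>0$, the remaining event is covered by finitely many events $\mathcal E_N(x_i,y_i)$, with each $(x_i,y_i)$ within $\rho$ of this bounded part of $\mathcal R$. The function $\min(S,M)$ is uniformly continuous on bounded sets. Apply (3.11), let $\rho\downarrow0$, and then let $M\to\infty$. □

**Proof of Proposition 3.3.** Choose $\zeta=(x+y)/m^2$ and $\tan\omega=\pi^{-1}\log(x/y)$. We show that the auxiliary chain typically ends at the required place. Constants in terms such as $O(K^{-1/2})$ do not depend on $K$.

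Under $\widetilde{\mathbb P}$, the process
$$\sum_{1\le i<u_k}\frac\zeta{f_\omega(i)}-\sum_{1\le j<v_k}\frac\zeta{f_{-\omega}(j)}$$
is a martingale, of the kind familiar from generalized Pólya urns (compare Rubin's construction in [2]). We have $\zeta/f_\omega(i)=\ell^{-1}J_\omega'(i/\ell)$, and $J'_\omega$ is square integrable and of bounded variation. Hence the martingale has total quadratic variation $O(1/\ell)$, and it equals $J_\omega(u_k/\ell)-J_{-\omega}(v_k/\ell)+O(1/\ell)$. By Doob's inequality, with probability tending to one,
$$\sup_k\left|J_\omega(u_k/\ell)-J_{-\omega}(v_k/\ell)\right|\le1/K.$$
On this event, if $u_k+v_k\ge\sqrt K\,m$, then both $u_k/\ell$ and $v_k/\ell$ are at least a constant times $\sqrt K$, because $J_{\pm\omega}(\sigma)=\log(1+\sigma)+O(1)$. Then (3.5) gives
$$\log(u_k/v_k)=\log(x/y)+O(K^{-1/2}).$$

The probability that the chain moves lies between $\zeta/(1+\zeta)$ and $\zeta+w^2/(u_kv_k)$. On the event above, once $u_k+v_k\ge\sqrt K\,m$, this probability is at most $\zeta(1+O(1/K))$. Chebyshev's inequality now shows that, at $n=n_K$ and with probability tending to one,
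$$m^2(u_n,v_n)/n=(x,y)+O(K^{-1/2}).\tag{3.13}$$

It remains to control (3.8). Since $u_kv_k\ge u_k+v_k$, the expected number of moves made before time $m^{3/2}$ from states with $u_k+v_k\ge m^{0.9}$ is $O(m^{0.6})$. So, with probability tending to one, $u_k+v_k\le2m^{0.9}$ for all $k\le m^{3/2}$. Together with (3.13), this makes the sum in (3.8) $O(m^{0.9}+K^2m^{1/2})=o(m)$.

Each such auxiliary path is the image of exactly one path with $c_n=w$, and for large $K$ that path belongs to $\mathcal A$. The fraction in (3.7) is at least $1/(u+v)$, since $e^{\zeta n}\ge(\zeta n)^{u+v}/(u+v)!$. By (3.6) and (3.13),
$$Y(u,v)=wm\big(S(x,y)+O(K^{-1/2})+o(1)\big).$$
Summing the lower bound of Lemma 3.6 over these paths completes the proof. □

**Proof of Proposition 3.4.** Start from any state allowed by $\mathcal A$. Let $\mathbb P^*$ be the law of the chain in which additions of type $2A$ are forbidden and the other transition probabilities are renormalized. It increases $a,b,d$ with probabilities proportional to
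$$\frac{a^2}{a+w}\left(1+\frac db\right),\qquad b,\qquad\frac{\lambda d^2}{d+w}\left(1+\frac ab\right).$$
Let $\nu_n$ be the sum of these weights. On paths with $c\equiv w$, over a finite or infinite horizon, $\mathbb P$ has density $\prod_n(1-P_{2A}(\mathbf X_n))$ with respect to $\mathbb P^*$.

Put $(x_n,y_n)=m^2(a_n,d_n)/b_n$. Let $\sigma$ be the first time at which either coordinate exceeds a constant $R$, chosen below. Before $\sigma$ we have $\nu_n=n(1+O(m^{-2}))$, the steps of $(x_n,y_n)$ are $o(1)$, and direct calculation gives
$$\mathbb E_n^*\Delta x_n=\frac{x_ny_n}{m^2\nu_n}+O\left(\frac{m^2}{n^2}\right),\qquad \mathbb E_n^*\Delta y_n=\frac{\lambda y_n(x_n-\delta m^2)}{m^2\nu_n}+O\left(\frac{m^2}{n^2}\right).$$
The conditional second moments of the steps are $O(m^2/n^2)$, and $\sum_{n\ge n_K}m^2/n^2=O(1/m)$.

Let $\mathcal L=xy\,\partial_x+\lambda y(x-\delta m^2)\partial_y$. For $\Psi$ of bounded $C^2$ norm on $[0,R+1]^2$, Taylor's formula and Doob's inequality give
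$$\Psi(x_n,y_n)=\Psi(x_{n_K},y_{n_K})+\sum_{k=n_K}^{n-1}\frac{\mathcal L\Psi(x_k,y_k)}{m^2\nu_k}+e_n\qquad(n\le\sigma).\tag{3.14}$$
Here $\sup_n|e_n|\to0$ in $\mathbb P^*$-probability as $m\to\infty$, and $e_n$ converges almost surely on $\{\sigma=\infty\}$.

Before $\sigma$, both $a_n$ and $d_n$ satisfy the hypothesis of Lemma 3.1 with $\mu=3/4$. To apply the lemma, continue them after $\sigma$ by an increase at every step. With $\mathbb P^*$-probability tending to one, each stays above $\frac12(n/n_K)^{3/4}$ times its starting value. Then
$$\sum_{n<\sigma}P_{2A}(\mathbf X_n)\le\sum_{n<\sigma}\frac{w^2}{a_nd_n}=O(m/K),$$
and every term is $o(1)$. So the density up to $\sigma$ is at least $e^{-O(m/K)}$. It therefore suffices to show, with $\mathbb P^*$-probability tending to one, that $\sigma$ lies beyond the relevant horizon and the stated conclusion holds. All assertions below are meant in this sense.

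In case (a), choose $\eta$ so that $\rho:=1/(2x+4\eta)-\frac12>0$, and take $R=1/\rho$. Apply (3.14) to the function $(x,y)\mapsto1/(x+y+\eta)$, for which $\mathcal L\Psi\ge-\frac12$. Up to time $2e^{m^2}$ the weights $1/(m^2\nu_k)$ sum to at most $1+o(1)$. Hence $\Psi\ge\rho$ throughout, and $\sigma>2e^{m^2}$. By (3.10), $\Phi=o(1)$ on this interval, so $H\le2/3$.

In case (b), take $R=2+\psi(x/2)$. Applying (3.14) to the first coordinate shows that $x_n\ge x/2$. The function $(x,y)\mapsto y/\lambda-(x-1-\log x)$ is annihilated by $\mathcal L$. Modify it smoothly outside the range visited and apply (3.14). For small $\eta$, there is a $\rho>0$ such that
$$0<y_n\le x_n-1-\log x_n-\rho\qquad(n\le\sigma).$$
Since $x_n$ starts below 1 and takes small steps, it remains below $1-\rho'$ for some $\rho'>0$. Also $y_n\le\psi(x/2)$, so $\sigma=\infty$.

Finally apply (3.14) to the second coordinate, for which $\mathcal L\Psi\le-\lambda\rho'y_n$. It shows that $y_n$ converges and $\sum y_n/n<\infty$. Thus $y_n\to0$ and $\alpha\to0$. The first inequality in (3.10) gives $\Phi\to0$, and so $H\to p$. □

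For the last proposition, we show that after time $N$ the process follows its drift with very small error. We use logarithmic time, writing $\Psi(\tau)$ for $\Psi(\mathbf X_{\lfloor e^\tau\rfloor})$.

Call a function $\Psi$ on $\{D>0\}$ **tame** if it has a locally Lipschitz gradient and its first and second derivatives are $O(m^CD^{-3})$ for some $C$. The function may depend on $m$. Examples are $H$, $Q/D$, polynomials, the logarithms of the marginals, $T(\bar\beta,\bar\alpha)$, and $\psi(\rho m^2\bar\beta)$ for fixed $\rho>0$.

**Lemma 3.8.** *Fix finitely many tame functions and a small $\eta>0$. Outside a negligible event, (3.12) and the following statements hold.*

(i) *For each of these functions and all $\tau'\ge\tau\ge\log N_1$,*
$$\left|\Psi(\tau')-\Psi(\tau)-\int_\tau^{\tau'}F\Psi\right|\le e^{-\tau/4}.$$

(ii) *$\theta(\tau)\ge2/5$ for all $\tau\ge\log N$.*

(iii) *If $\bar\alpha,\bar\beta\le\eta$ throughout $[\tau-3/\eta,\tau]\subset[\log N,\infty)$, then $\theta(\tau)\ge1-5\eta$.*

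**Proof.** Stop the process when (3.12) first fails. Until then $D(\mathbf X_k)\ge k^{-1/50}/4$, so the derivatives of $\Psi$ at time $k\ge N_1$ are $O(k^{0.1})$. The errors from Taylor's formula and from replacing sums by integrals total $O(n^{-0.9})$ from time $n$ onward. The martingale part from time $n$ onward has variance $O(n^{-0.8})$. By Doob's inequality, it ever exceeds $n^{-1/4}/10$ in absolute value with probability $O(n^{-0.3})$. Summing over $n=2^jN_1$ proves (i).

We will repeatedly use the following consequence of (i). If, during $[\tau,\tau')$, we have $F\Psi\ge\rho\ge0$ whenever $\Psi\le L$, then
$$\Psi(\tau')\ge\min\{L,\ \Psi(\tau)+\rho(\tau'-\tau)\}-e^{-\tau/4}.\tag{3.15}$$
To see this, apply (i) from the last time at which $\Psi>L$, or from $\tau$ if there is no such time.

For (ii), we first show that $\theta$ reaches $1/m$ between times $N_1$ and $N_1^{13}$. This is a quantitative instance of nonconvergence to unstable equilibria, as in [1,9]. Condition on the past at $N_1$, with $D_*:=D(\mathbf X_{N_1})\ge N_1^{-1/50}/4$. Let $\sigma$ be the first $n\ge N_1$ at which
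$$\theta\ge1/m\qquad\text{or}\qquad|\log(D/D_*)|\ge m^{-1/4}.$$
While $\theta<1/m$, (2.7) gives $F\log D=O(m^{-2})$. By (i), the second alternative therefore cannot occur first by time $N_1^{13}$. It suffices to show that $\{\sigma>N_1^{13}\}$ is negligible.

Put $\chi_n=Q(\mathbf X_n)\sqrt{n/D_*}$, and suppose that $n<\sigma$. Then $|\chi_n|\le\sqrt n/m$, and both $z_{ij}$ and $P_{ij}$ equal $(1+o(1))r_ir_j$. Adding a ball of type $ij$ changes $Q$ by $\pm(1+o(1))(1-r_i)(1-r_j)/n$. Also
$$\sum_{i,j}r_ir_j(1-r_i)^2(1-r_j)^2=D.$$
Together with (2.4), these facts give, uniformly for $n<\sigma$,
$$|\Delta\chi_n|=o(1),\qquad n\,\mathbb E_n(\Delta\chi_n)^2=1+o(1),\qquad n\,\mathbb E_n\Delta\chi_n=\mu_n\chi_n+o(1),$$
where $\mu_n\ge3/2-o(1)$.

Let $f(\chi)=(1+2\chi^2)^{-1/4}$ and $s=2\chi_n^2/(1+2\chi_n^2)$. The first three derivatives of $f$ are $O(f)$, so Taylor's formula yields
$$\frac{n\,\mathbb E_n\Delta f(\chi_n)}{f(\chi_n)}\le-\frac{3s}4+\frac{(1-s)(5s/2-1)}2+o(1)\le-\frac3{10}+o(1).$$
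Thus $\mathbb E[f(\chi_n);\sigma>n]\le(N_1/n)^{11/40}$ for large $m$. On $\{\sigma>n\}$ we have $f(\chi_n)\ge n^{-1/4}$. Hence $\mathbb P(\sigma>N_1^{13})\le N_1^{-1/20}$, which is negligible.

By (2.5), $F\theta\ge\theta/3\ge1/(6m)$ when $1/(2m)\le\theta\le1/2$. Once $\theta\ge1/m$, apply (3.15) to whichever of $\pm Q/D$ is positive. It shows that this function never falls to $1/(2m)$, and that it stays above $2/5$ after a further $3m$ units of logarithmic time. This proves (ii).

In the situation of (iii), (2.5) gives $F\theta\ge\eta/3$ for $2/5\le\theta\le1-4\eta$. So (iii) also follows from (3.15). □

**Proof of Proposition 3.5.** We work on the event of Lemma 3.8, for all the tame functions used below. The argument is deterministic.

(a) Since $\delta=0$, (2.3) gives
$$F\bar\alpha=\frac{\Phi(1-4\bar\alpha)}{1+\Phi}\ge0,\qquad F\bar\beta=\frac{\Phi(1-4\bar\beta)}{1+\Phi}\ge0.$$
Let $\Psi=T(\bar\beta,\bar\alpha)$, so that $F\Psi\le0$ everywhere. Suppose that the first alternative fails. Then $\Psi(\log N)<(1-30\eta)m^2$.

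Assume that $\bar\alpha,\bar\beta\le\eta$ throughout $[\log N,(1-\eta)m^2]$. After the first $3/\eta$ units of this interval, Lemma 3.8(iii) gives $F\bar\alpha,F\bar\beta\ge(1-15\eta)\bar\alpha\bar\beta$, and hence $F\Psi\le-(1-15\eta)$. Since $\log N=o(m^2)$, this makes $\Psi$ negative, which is impossible.

Thus one of the two, say $\bar\alpha$, exceeds $\eta$ during this interval, and it stays above $\eta/2$ afterward. From then on, $F\log\bar\beta\ge\eta/50$ whenever $\bar\beta\le1/8$. By (3.12) at time $N$ and $F\bar\beta\ge0$, we have $\log\bar\beta\ge-O(m^{3/2})$ at all times after $\log N$. After $O(m^{3/2})$ further units of time, therefore, $\bar\beta\ge1/10$ permanently.

It follows from (2.6) that $FH\ge\rho(1-H)$ for all $\tau\ge(1-\eta/2)m^2$, where $\rho>0$ depends only on $\eta$. Put $Z=1-H$ and $\tau'=\tau+1/\rho$. By (i), $Z\ge Z(\tau')-e^{-\tau/4}$ on $[\tau,\tau']$. A second use of (i) gives
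$$Z(\tau')\le\tfrac12Z(\tau)+e^{-\tau/4}.$$
Iterating shows that $Z(\tau)\le e^{-\rho'm^2}$ for all $\tau\ge m^2-\log3$, with $\rho'=\rho'(\eta)>0$. This proves (a).

(b) Since $FH\ge0$, (i) shows that $H$ converges to a limit $H_\infty$ and that $H(\tau)\le H_\infty+e^{-\tau/4}$.

Suppose first that $H_\infty>p$. Then $\Phi$ is eventually bounded away from zero. By (3.2), each marginal $\gamma$ satisfies $F\gamma\ge\lambda\Phi/2-\gamma$, so (3.15) shows that $D$ is eventually bounded away from zero. Now (2.6) forces $H_\infty=1$.

We may therefore assume that $H_\infty\le p$. For $\tau\ge\log N$, (2.2) and (3.12) give $\Phi\le\delta\alpha+e^{-\tau/4}/q\le2\delta\alpha$. Thus $h=1+O(\delta)$ and, since $\theta\ge2/5$,
$$(1-\alpha)\bar\beta\le13\delta.\tag{3.16}$$
Also, by (2.7),
$$F\log\bar\beta\ge\bar\alpha/15\quad\text{whenever }\bar\beta\le1/8.\tag{3.17}$$
Put $(x,y)=(1-16\eta)m^2(\bar\beta,\bar\alpha)$. By (3.12), (3.15) and (3.17), $\psi(x)=O(m^{3/2})$ uniformly for $\tau\ge\log N$.

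Suppose, for a contradiction, that the first alternative in (b) fails. By (3.16), this means that at $\tau=\log N$ either $\alpha>\frac12$ or
$$(1-\eta)y>\psi(x)+2\eta.\tag{3.18}$$
We claim that $\alpha\ge\eta\delta$ for all $\tau\ge\log N$.

Consider a maximal interval in $[\log N,\infty)$ on which $\alpha\le\eta$. Inequality (3.18) holds at its left endpoint. If that endpoint is $\log N$, this is our assumption. Otherwise $\alpha\ge\eta/2$ there, so $y$ is of order $m^2$ while $\psi(x)=O(m^{3/2})$.

On this interval $\bar\beta\le26\delta$, $F\log y\ge-\delta$ and $F\log x\ge0$. The function $s\mapsto\psi(e^s)$ is nonincreasing and 1-Lipschitz. Hence $y-\psi(x)\ge2\eta-o(1)$ during the first $3/\eta$ units of time. On the rest of the interval, Lemma 3.8(iii) and (2.7) give
$$F\log x\ge\delta y,\qquad F\log y\ge\delta(x-1).$$
Consequently,
$$F\big(y-\psi(x)\big)\ge\delta y(x-1)+\delta y(1-x)_+\ge0.$$
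So $y\ge\eta$ on the whole interval, which proves the claim.

Finally, when $\alpha\ge\frac12$, (2.3) gives $F\log(1-\alpha)\ge\delta/3$. By (3.15), eventually $\alpha\le2/3$. From then on $\bar\alpha\ge\eta\delta/3$, and $\bar\beta\le39\delta$ by (3.16). But (3.17) then makes $\log\bar\beta$ increase without bound. This contradiction proves (b) and completes the proofs of both theorems. □

## 4. Discussion

In the fair game, the mean error is governed by rare runs in which one type of ball is never reinforced while two others are very scarce. The proof of Theorem 1.1 shows that, with probability $t^{-o(1)}$, the conditional chance of winning play $t$ is still at most $2/3$. The last play at which this happens therefore has no finite moment of any positive order.

Both effects would be easy to miss in a simulation. The expression $\exp(-\pi\sqrt{2\log t})$ exceeds $1/t$ only for $t>e^{2\pi^2}\approx3.7\times10^8$. At $p=0.6$, the expression $\exp(-\kappa/\sqrt\epsilon)$ is about $2.5\times10^{-5}$. These figures are only indicative, because our theorems do not determine the subexponential factors.

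**Problem.** Determine the two probabilities up to a factor $1+o(1)$.

The initial contents enter only through one count, and they enter linearly in the exponent. To logarithmic accuracy, starting with $w$ balls of each color in place of one raises both probabilities to the power $w$.

The telescoping product behind (3.9) exists for any numbers of states and signals. The closed form for $S$, however, rests on (3.4), that is, on the identity $1/(uv)=(1/u+1/v)/(u+v)$. In larger games several types of ball may have to be suppressed at once, and we do not know whether the resulting rates remain explicit.
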